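\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[ ]{The Price of a Single Inequality for Gaussian Intersection Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chernozhukov, Kocatulum and Menzel replace $J$ inequalities by one smooth, conservative inequality in order to make inference regular. We ask how small the resulting enlargement of the identified set can be. The model is a scalar intersection bound with $J$ jointly normal estimates of variance $1/n$. The replacement may be any function, but it must be the same for every correlation matrix. The inference procedure may know that matrix and may randomize. We prove three results on the smallest worst-case enlargement. (1) If the new bound must have a confidence interval of length $\ell/\sqrt n$, the answer is $n^{-1/2}\max_{k=0,1,\dots}(\sqrt{2k\log J}-k\ell)$, up to a bounded shift in $\ell$. (2) Uniformly asymptotically normal estimation at the root-$n$ rate is possible if and only if the enlargement is allowed to be of larger order than $\log J/\sqrt n$. (3) If the new bound must have an unbiased estimator with standard error at most $s/\sqrt n$, for a fixed $s>1$, the answer for large $J$ is $J^{1/4}/\sqrt n$, up to a factor of order $\log^2J$. If the replacement may depend on the correlation matrix, an enlargement of $\sqrt{2\log J/n}$ already gives both root-$n$ intervals and unbiasedness.\\[8pt]
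\noindent\textbf{Keywords}: Intersection bounds, Smooth maximum, Many moment inequalities, Confidence set, Unbiased estimation\\
\textbf{JEL classification}: C12, C13
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns sets defined by several inequalities, and their outer approximation by sets defined by one:
\begin{equation}\label{sets}
\Theta_0=\{\theta:\max_{j\le J}g_j(\theta)\le0\}\ \subseteq\ \{\theta:M(g_1(\theta),\dots,g_J(\theta))\le 0\}.
\end{equation}
\cite{CKM}, henceforth CKM, develop root-$n$ confidence regions for sets given by a single smooth inequality. They bring $\Theta_0$ within their theory by taking $M$ to be the smooth maximum
\begin{equation}\label{ckm}
M_\lambda(g)=\frac{\sum_j g_je^{\lambda g_j}}{\sum_j e^{\lambda g_j}}.
\end{equation}
Their Lemma 1 bounds its error by $\lambda^{-1}W((J-1)/e)$, where $W$ is Lambert's function. This is about $\log J/\lambda$. Since they hold $\lambda$ and $J$ fixed, the error does not shrink with the sample size. We ask how far it can be reduced, by any tuning and any choice of $M$, before the benefits of smoothing are lost.

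The question already arises when $\theta$ is scalar and $g_j(\theta)=\gamma_j-\theta$, so that $\Theta_0=[\max_j\gamma_j,\infty)$. Two examples motivate this case.

\subsubsection*{Example 1: Optimization Frictions Pooled across Studies}
Fix a candidate structural elasticity. In \cite{Chetty}, study $j$ then implies that the optimization friction $\theta$ is at least some number $\gamma_j$. Pooling $J$ studies gives $\theta\ge\max_j\gamma_j$. This is the application in which CKM use (\ref{ckm}).

\subsubsection*{Example 2: Volatility Bounds from a Menu of Strategies}
Let $\gamma_j$ be the Sharpe ratio of the $j$th of $J$ trading strategies. By \cite{HJ}, the ratio $\theta$ of the standard deviation of a stochastic discount factor to its mean satisfies $\theta\ge\max_j\gamma_j$. Here $J$ may be large, and related strategies give strongly correlated estimates.

\subsection{Overview}
We observe $\widehat\gamma\sim\Nm(\gamma,\Omega/n)$, where $\Omega$ is a correlation matrix. A \emph{surrogate} is any function of $\gamma$ that never exceeds $\max_j\gamma_j$. Like (\ref{ckm}), it may be tuned to $n$ and $J$ but not to $\Omega$. We require that good inference on the surrogate be possible for every $\gamma$ and $\Omega$, by a procedure that may know $\Omega$ and may randomize. The table gives the smallest worst-case approximation error under three versions of this requirement. Lengths, standard errors and approximation errors are in units of $n^{-1/2}$, and $s>1$ is fixed.

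\begin{center}\small
\begin{tabular}{ll}
\hline
Requirement & Smallest approximation error\\
\hline
Interval of length $\ell$ & $\max_{k=0,1,\dots}\{\sqrt{2k\log J}-k(\ell+O(1))\}$\\
Asymptotically normal, standard error $\le s$ & any order above $\log J$, and no other\\
Unbiased, standard error $\le s$ & $J^{1/4+o(1)}$ as $J\to\infty$\\
\hline
\end{tabular}
\end{center}

Thus no choice of $M$ removes the factor $\log J$ in CKM's lemma while keeping root-$n$ precision uniformly in $J$. When $1\ll\ell\ll\sqrt{\log J}$, the first entry is asymptotic to $\log J/(2\ell)$, and log-sum-exp smoothing attains it, constant included. The function (\ref{ckm}) does not, for any $\lambda$. The third entry shows that removing the estimation bias entirely turns the logarithmic cost into a polynomial one.

\cite{HP} show that nondifferentiable functionals such as the maximum have neither locally asymptotically unbiased nor regular estimators. Our results measure how far the target must be moved before unbiased or uniformly normal estimation becomes possible. \cite{CLR} and \cite{CCK} conduct inference on the maximum directly, with critical values of order at most $\sqrt{\log J}$. Our lower bounds do not restrict their methods, which make no claim about a surrogate. \cite{Levis} use log-sum-exp smoothing for causal bounds. \cite{WCAS} use (\ref{ckm}) to obtain root-$n$ inference on the expected maximum of a fixed number of regression functions, under a density condition on near ties. These papers analyze particular smoothings, whereas we optimize over all of them.

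The closest lower bounds are deterministic. \cite{EMMZ} and \cite{SG} show that a convex approximation of the maximum whose gradient is $1$-Lipschitz from $\ell^\infty$ to $\ell^1$ has error of order at least $\log J$. For one-sided approximations, the latter paper obtains the asymptotic constant $0.8145$, against $1$ for log-sum-exp. Those bounds do not apply here, since a surrogate with a short confidence interval need not be convex or even continuous. Our first two lower bounds share with \cite{SG} the device of adding up losses along nested sets of coordinates. The third uses the polynomial method of \cite{NS}. We know of no earlier determination of the dependence on $J$ in any row of the table.

Section 2 states the main results. Section 3 applies them to (\ref{ckm}) and treats surrogates that depend on $\Omega$. Section 4 concludes, and the Appendix contains the proofs.

\section{Approximation and Inference Results}

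\subsection{Basic Constructions}
Put $\mu=\sqrt n\gamma$ and $X=\sqrt n\widehat\gamma$, so that
\[
X=\mu+Z,\qquad Z\sim\Nm(0,\Omega),\qquad\mu\in\R^J,\quad\Omega\in\mathcal C_J .
\]
Here $J\ge2$, and $\mathcal C_J$ is the set of positive semidefinite matrices with unit diagonal. We write $L=\log J$ and $\max\mu=\max_j\mu_j$. In these units a surrogate is a function $f:\R^J\to\R$ with $f(\mu)\le\max\mu$, and its \emph{approximation error} is
\[
B(f)=\sup_{\mu\in\R^J}\{\max\mu-f(\mu)\}.
\]
It defines the outer set $\Theta_f=[f(\sqrt n\gamma)/\sqrt n,\infty)$. The worst-case Hausdorff distance between $\Theta_f$ and $\Theta_0$ is $B(f)/\sqrt n$. The choice (\ref{ckm}) corresponds to $f=M_{\lambda/\sqrt n}$.

A \emph{procedure} $T$ is a real measurable function of $X$ and of independent auxiliary randomness. Fix $\alpha\in(0,1/2)$. We consider three conditions on $f$.

\medskip\noindent\textsc{Condition I($\ell$).} \textit{For every $\Omega\in\mathcal C_J$ there is a procedure with $\Pp_\mu[T\le f(\mu)\le T+\ell]\ge1-\alpha$ for all $\mu$.}

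\medskip\noindent\textsc{Condition G($\delta,s$).} \textit{For every $\Omega\in\mathcal C_J$ there is a procedure such that, for all $\mu$, the law of $T-f(\mu)$ is within Kolmogorov distance $\delta$ of $\Nm(0,\sigma^2)$ for some $\sigma=\sigma(\mu,\Omega)\in(0,s]$.}

\medskip\noindent\textsc{Condition U($s$).} \textit{For every $\Omega\in\mathcal C_J$ there is a procedure with $\Ep_\mu T=f(\mu)$ and $\mathrm{Var}_\mu T\le s^2$ for all $\mu$.}

\medskip
Under Condition I, with probability at least $1-\alpha$ the region $[T/\sqrt n,\infty)$ covers $\Theta_f$ and lies within Hausdorff distance $\ell/\sqrt n$ of it. This is a uniform version of the conclusions of CKM's Theorems 2 and 3. Condition G is a uniform version of their normality assumption R.1. Condition U asks for exact centering, which is useful when estimated bounds are later averaged.

\subsection{The Frontier between Approximation Error and Interval Length}
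For $\ell>0$ define
\[
H(J,\ell)=\max_{k\in\{0,1,2,\dots\}}\big\{\sqrt{2k\log J}-k\ell\big\}.
\]
Taking $k=\lceil L/(2\ell^2)\rceil$ for a lower bound, and maximizing over real $k$ for an upper bound, gives
\begin{equation}\label{Hb}
\frac{L}{2\ell}-\ell\le H(J,\ell)\le\frac L{2\ell}.
\end{equation}

\begin{theorem}\label{thI}\textbf{(The Price of a Short Interval).}
There is a constant $C_\alpha$, depending only on $\alpha$, such that the following hold for all $J\ge2$ and $\ell>0$.
\begin{itemize}
\item[(i)] Every surrogate satisfying I($\ell$) has $B(f)\ge H(J,\ell+C_\alpha)$.
\item[(ii)] Some convex, nondecreasing surrogate has $B(f)\le H(J,\ell)$ and satisfies I($\ell+C_\alpha$). Its procedure is $f(X)$ minus a constant, and does not use $\Omega$.
\end{itemize}
\end{theorem}

Let $S_\lambda(x)=\lambda^{-1}\log\sum_je^{\lambda x_j}$ be the log-sum-exp function. For $\ell\ge1$ the surrogate in (ii) is
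\begin{equation}\label{fopt}
f(x)=\sup_{k=0,1,\dots}\ \inf_{\lambda\ge\ell}\big\{S_\lambda(x)+k(\lambda/2-\ell)\big\}-H(J,\ell).
\end{equation}
The inner infimum is a version of the exponential-weights potential of \cite{RSS}. Since $f$ is Lipschitz, it can be mollified with an arbitrarily small change in $B(f)$ and in the interval length. The proof of (ii) uses only that $\Ep e^{tZ_j}\le e^{t^2/2}$ for all $t$ and $j$. It therefore holds in finite samples for sub-Gaussian estimates, with no restriction on $J$.

Let $B^*(J,\ell)$ be the infimum of $B(f)$ under I($\ell$). Theorem \ref{thI} and (\ref{Hb}) immediately give its leading constants.

\begin{corollary}\textbf{(Sharp Constants).} Let $J\to\infty$.
\begin{itemize}
\item[(a)] If $\ell\to\infty$ and $\ell=o(\sqrt{\log J})$, then $B^*(J,\ell)\sim\log J/(2\ell)$.
\item[(b)] If $\ell/\sqrt{2\log J}\to x\in(0,\infty)$, then
\[
B^*(J,\ell)/\sqrt{2\log J}\to\max_{k=0,1,\dots}(\sqrt k-kx).
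\]
\end{itemize}
\end{corollary}

The limit in (b) is piecewise linear. In the proof, $k$ is the depth of a hierarchy of groups of correlated estimates.

\subsection{The Price of a Normal Limit}

\begin{theorem}\label{thG}\textbf{(Uniform Asymptotic Normality).}
Fix $s>1$, and let $J_n\ge2$ and $B_n>0$ be arbitrary sequences. There exist $\delta_n\to0$ and surrogates $f_n$ on $\R^{J_n}$ satisfying G($\delta_n,s$) and $B(f_n)\le B_n$ if and only if $B_n/\log J_n\to\infty$.
\end{theorem}

In particular, uniformly normal inference on a surrogate is compatible with a vanishing Hausdorff error $B_n/\sqrt n$ exactly when $\log J_n=o(\sqrt n)$. By contrast, $\max_j\widehat\gamma_j$ is uniformly consistent whenever $\log J_n=o(n)$.

\subsection{The Price of Unbiasedness}
One way to satisfy U(1) is to convolve the maximum with $\Nm(0,JI_J)$. This works because $JI_J-\Omega$ is positive semidefinite for every $\Omega\in\mathcal C_J$. Its error is of order $\sqrt{J\log J}$. The next theorem shows that a power of $J$ is unavoidable, and that the correct power is smaller.

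\begin{theorem}\label{thU}\textbf{(A Fourth-Root Law).}
\begin{itemize}
\item[(i)] There is an absolute constant $J_0$ such that, for $J\ge J_0$ and $s\le\exp(\sqrt J/10)$, every surrogate satisfying U($s$) has $B(f)>J^{1/4}/60$.
\item[(ii)] For every $s>1$ there is $C_s<\infty$ such that, for all $J\ge2$, some real-analytic, nondecreasing surrogate satisfies U($s$) and has $B(f)\le C_sJ^{1/4}\log^2J$.
\end{itemize}
\end{theorem}

The exponent arises as follows. On a cube of side $R$, an unbiasedly estimable function is close to a polynomial of degree about $R^2$. On the vertices of that cube, the maximum is a multiple of the Boolean OR function, whose approximation requires degree of order $\sqrt J$. For the upper bound, we build an entire approximation of the maximum with controlled growth in imaginary directions. We then remove the bias by adding imaginary noise, as in \cite{Stef}.

\begin{remark}[Singular Matrices Are Not Essential]
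Suppose that $f$ satisfies one of the three conditions only for those $\Omega$ whose eigenvalues are at least $1-c^2$, where $c\in(0,1)$. These include $c^2\Omega_0+(1-c^2)I_J$ for every $\Omega_0\in\mathcal C_J$. By rescaling the data and adding independent noise, we see that $\mu\mapsto f(c\mu)/c$ satisfies the full condition, with $\ell/c$ and $s/c$ in place of $\ell$ and $s$. Its error is $B(f)/c$. Hence all three lower bounds persist, with changed constants. \qed
\end{remark}

\section{Applications to Particular Smoothings}

\subsection{The Smooth Maximum and Log-Sum-Exp}
The functions $M_\lambda$ and $S_\lambda-L/\lambda$ have similar approximation errors for large $J$. They differ sharply in how well they can be estimated.

\begin{proposition}\label{prM}\textbf{(Two Smooth Maxima Compared).}
\begin{itemize}
\item[(i)] For $\ell\ge1$, the surrogate $S_{2\ell}-L/(2\ell)$ has error at most $L/(2\ell)$ and satisfies I($\ell+C_\alpha$).
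\item[(ii)] There are $c>0$ and $J_1$, depending only on $\alpha$, such that for all $J\ge J_1$ and $\lambda>0$, the surrogate $M_\lambda$ satisfies I($\ell$) only if $\ell\ge c\sqrt{\log J}$.
\end{itemize}
\end{proposition}

So log-sum-exp is optimal to first order throughout the range $1\ll\ell\ll\sqrt{\log J}$, where no tuning of (\ref{ckm}) is even feasible. This does not conflict with CKM's results, in which $J$ is fixed.

\subsection{Smoothing Adapted to the Correlation Matrix}
The lower bounds rest on one surrogate having to serve for every $\Omega$. The following elementary construction shows that this restriction matters.

\begin{proposition}\label{prO}\textbf{(Adapted Smoothing).}
Fix $\Omega\in\mathcal C_J$ and $\tau\ge1$. Define
\begin{align*}
f_\Omega(\mu)&=\Ep\max(\mu+\tau Z)-\tau\sqrt{2L},\\
T(x)&=\Ep\max\big(x+\sqrt{\tau^2-1}\,Z\big)-\tau\sqrt{2L}.
\end{align*}
Then $f_\Omega$ is a surrogate with $B(f_\Omega)\le\tau\sqrt{2L}$. Under this $\Omega$, the estimator $T(X)$ is unbiased, has variance at most $1$, and obeys $\Pp_\mu[|T(X)-f_\Omega(\mu)|>r]\le2e^{-r^2/2}$. For $s>1$, adding independent $\Nm(0,s^2-1)$ noise puts its error within Kolmogorov distance $\{2\pi(s^2-1)\}^{-1/2}/\tau$ of a centered normal law with variance at most $s^2$.
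\end{proposition}

For unbiased estimation, adapting to a known $\Omega$ therefore lowers the approximation error from about $J^{1/4}$ to at most $\sqrt{2\log J}$.

\section{Conclusion}
For scalar Gaussian intersection bounds, we have measured how much is lost by passing to a single inequality chosen without reference to the correlations. The loss is logarithmic in $J$ for root-$n$ intervals, just above logarithmic for normal limits, and polynomial for unbiased root-$n$ estimation. When there are many inequalities, the results favor log-sum-exp over (\ref{ckm}) for worst-case precision, and they favor smoothing that uses the correlation matrix when it is known. We have not determined the bounded shift in Theorem \ref{thI} or the logarithmic factor in Theorem \ref{thU}.

\appendix
\section{Proofs}

Throughout, $N$ is a standard normal variable, with density $\varphi$ and distribution function $\Phi$. We write $\Lambda(x)=1/(1+e^{-x})$.

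We use two classical polynomial inequalities \citep{BE}. Let $P$ have degree at most $D$, and let $\|P\|=\max_{[0,1]}|P|$. Markov's inequality states that $\|P'\|\le2D^2\|P\|$. Bernstein's inequality states that, for $p\in\mathbb C$,
\begin{equation}\label{bern}
|P(p)|\le e^{D\xi}\|P\|,\qquad\text{where }\xi\ge0\text{ and }\cosh\xi=|p|+|1-p| .
\end{equation}
We also use the Gaussian Poincar\'e and concentration inequalities \citep{BLM}. The rows of $\Omega^{1/2}$ have unit length, so they imply the following: if $T$ is $s$-Lipschitz for $\|\cdot\|_\infty$, then $\mathrm{Var}\,T(X)\le s^2$ and $\Pp[|T(X)-\Ep T(X)|>sr]\le2e^{-r^2/2}$.

\begin{lemma}[Submodels]\label{sub}
Let $\nu\in\R^J$, and let $A$ be a $J\times K$ matrix whose rows have Euclidean norm at most one. If $f$ satisfies Condition I, G or U, then there is a procedure based on $Y\sim\Nm(v,I_K)$ with the same guarantee for the target $f(\nu+Av)$, for all $v\in\R^K$.
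\end{lemma}

\textsc{Proof:} Choose a diagonal matrix $\Delta\ge0$ such that $\Omega=AA'+\Delta\in\mathcal C_J$. Adding independent $\Nm(0,\Delta)$ noise to $\nu+AY$ gives a draw from $\Nm(\nu+Av,\Omega)$. Apply the procedure for $\Omega$. \qed

\medskip
The next lemma is a standard truncated second-moment bound; compare \cite{IS}.

\begin{lemma}\label{mix}
Let $a,t>0$ satisfy $t+2a\le\sqrt{2\log K}$. Then the total variation distance between $\Nm(0,I_K)$ and $K^{-1}\sum_i\Nm(te_i,I_K)$ is at most $e^{-a^2/2}$.
\end{lemma}

\textsc{Proof:} The likelihood ratio is $K^{-1}\sum_iW_i$, where $W_i=e^{tY_i-t^2/2}$. Put $W_i'=W_i1\{Y_i\le t+a\}$. Under $\Nm(0,I_K)$ we have $\Ep(W_i-W_i')=\Phi(-a)$ and $\Ep W_i'^2\le e^{t^2/2+ta}\le Ke^{-a^2}$. By independence,
\[
\Ep\Big|K^{-1}\sum_iW_i-1\Big|\le2\Phi(-a)+e^{-a^2/2}\le2e^{-a^2/2}.
\]
The total variation distance is half the left side. \qed

\subsection{Proof of Theorem \ref{thI}}
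\textsc{Part 1.} (\textit{Lower bound.}) Choose $a>0$ with $e^{-a^2/2}<1-2\alpha$. Fix $k\ge1$, and put $K=\lfloor J^{1/k}\rfloor$ and $t=\sqrt{2\log K}-2a$. Since $K\ge J^{1/k}/2$,
\[
t\ge\sqrt{2L/k}-\sqrt{2\log2}-2a .
\]
It is therefore enough to prove $B(f)\ge k(t-\ell)$. As $B(f)\ge0$, we may assume $t>0$.

We claim that for every $\nu$ and all disjoint index sets $D_1,\dots,D_K$,
\begin{equation}\label{step}
\min_{i\le K}f(\nu+t\one_{D_i})\le f(\nu)+\ell .
\end{equation}
Apply Lemma \ref{sub} to the matrix with columns $\one_{D_i}$. The event $\{T\le f(\nu)\}$ has probability at least $1-\alpha$ at $v=0$. If (\ref{step}) failed, this event would imply noncoverage at each $v=te_i$, so it would have probability at most $\alpha$ there. This contradicts Lemma \ref{mix}.

Start at $\nu=0$ with an active set of $K^k\le J$ indices. Split the active set into $K$ equal blocks, raise by $t$ a block attaining the minimum in (\ref{step}), and make that block the new active set. After $k$ steps, one coordinate of $\nu$ equals $kt$, while $f(\nu)\le f(0)+k\ell\le k\ell$. Hence $B(f)\ge k(t-\ell)$.

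\medskip
\textsc{Part 2.} (\textit{The error of (\ref{fopt}).}) Since $H$ is nonincreasing in $\ell$, we may assume $\ell\ge1$ at the cost of adding one to $C_\alpha$. Let $V_k(x)$ be the infimum in (\ref{fopt}), and let $V=\sup_kV_k$. We have
\begin{equation}\label{lse}
\max x\le S_\lambda(x)\le\max x+L/\lambda .
\end{equation}
Thus $V_0(x)=\max x$. For $1\le k\le2L/\ell^2$, the choice $\lambda=\sqrt{2L/k}$ gives $V_k(x)\le\max x+\sqrt{2kL}-k\ell$. For $k>2L/\ell^2$, the choice $\lambda=\ell$ gives $V_k(x)<\max x$. So $0\le V(x)-\max x\le H(J,\ell)$. Hence $f=V-H(J,\ell)$ is a surrogate with $B(f)\le H(J,\ell)$.

\medskip
\textsc{Part 3.} (\textit{Lower tail.}) The function $S_{1/\beta}(x)+k/(2\beta)$ is jointly convex in $(x,\beta)$ for $\beta>0$, because its first term is the perspective of a convex function. So each $V_k$ is convex, and therefore so is $f$. Also, $f$ is nondecreasing and $f(x+c\one)=f(x)+c$. Any subgradient $\pi$ of $f$ at $\mu$ is therefore a probability vector. We have $f(X)-f(\mu)\ge\pi'Z$, and Jensen's inequality gives $\Ep e^{t\pi'Z}\le e^{t^2/2}$ for all $t$. Thus, for $r>0$,
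\begin{equation}\label{low}
\Pp_\mu[f(X)<f(\mu)-r]\le e^{-r^2/2}.
\end{equation}

\textsc{Part 4.} (\textit{Upper tail.}) For $\lambda\ge1$ we have $\Ep e^{\lambda S_\lambda(X)}\le e^{\lambda S_\lambda(\mu)+\lambda^2/2}$, and so
\begin{equation}\label{up}
\Pp_\mu[S_\lambda(X)>S_\lambda(\mu)+\lambda/2+r]\le e^{-\lambda r}\le e^{-r}.
\end{equation}
We show that two values of $\lambda$, depending on $\mu$ but not on $X$, control all $k$ at once.

For $k\ge1$, let $\lambda_k$ attain the infimum defining $V_k(\mu)$. It exists by continuity and coercivity. For $k>2L/\ell^2$ we have $V_k(\mu)<\max\mu$, which forces $\lambda_k\le2\ell$. Let $k_*\ge1$ be the first index with $\lambda_{k_*}\le2\ell$. Put $\lambda(k)=\lambda_{k_*}$ for $k\ge k_*$, and $\lambda(k)=\lambda_{k_*-1}$ for $1\le k<k_*$. Then, for all $k\ge1$,
\[
S_{\lambda(k)}(\mu)+k\{\lambda(k)/2-\ell\}\le V(\mu).
\]
Indeed, for $k\ge k_*$ the term in braces is nonpositive, so the left side is at most $V_{k_*}(\mu)$. For $k<k_*$ it is positive, so the left side is at most $V_{k_*-1}(\mu)$.

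With probability at least $1-2e^{-r}$, the event in (\ref{up}) fails for both values of $\lambda(\cdot)$. In that case, for every $k\ge0$, the choice $\lambda=\lambda(k+1)$ gives
\[
V_k(X)\le S_\lambda(\mu)+(k+1)(\lambda/2-\ell)+\ell+r\le V(\mu)+\ell+r .
\]
Choose $r$ with $2e^{-r}+e^{-r^2/2}\le\alpha$. Then $[f(X)-\ell-r,\ f(X)+r]$ covers $f(\mu)$ with probability at least $1-\alpha$. The theorem follows with $C_\alpha=\max\{2r+1,\ 2a+\sqrt{2\log2}\}$. \qed

\subsection{Proof of Theorem \ref{thG}}
\textsc{Part 1.} (\textit{Sufficiency.}) Take $\lambda=L/B_n\to0$ and $f_n=S_\lambda-L/\lambda$. By (\ref{lse}), $B(f_n)\le B_n$. Let $\pi=\nabla S_\lambda(\mu)$, which is a probability vector, and write
\[
f_n(X)-f_n(\mu)=\pi'Z+\mathcal R .
\]
Convexity gives $\mathcal R\ge0$, and Jensen's inequality gives $\Ep\mathcal R\le\lambda/2$. Let $T=f_n(X)+\sqrt{s^2-1}\,N$, with $N$ independent of $X$. The distribution function of the added noise is Lipschitz with constant less than $(s^2-1)^{-1/2}$. So the Kolmogorov distance between the law of $T-f_n(\mu)$ and $\Nm(0,\pi'\Omega\pi+s^2-1)$ is at most $\lambda/\sqrt{s^2-1}\to0$. Finally, $\pi'\Omega\pi\le1$.

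\medskip
\textsc{Part 2.} (\textit{A one-dimensional bound.}) Fix $r>0$. We claim that there is $\delta_0=\delta_0(r,s)>0$ with the following property. Suppose $T$ is based on $Y\sim\Nm(v,1)$, and for $v\in\{0,r,-r\}$ its distribution function $F_v$ is within $\delta_0$ of that of $\Nm(h_v,\sigma_v^2)$, where $0<\sigma_v\le s$. Then
\begin{equation}\label{stepG}
\min(h_r,h_{-r})\le h_0+r/2 .
\end{equation}

If not, there are counterexamples along a sequence $\delta_0\to0$. Replace $T$ by $(T-h_0)/\sigma_0$. Then $h_0=0$, $\sigma_0=1$ and $h_{\pm r}>\epsilon:=r/(2s)$. By the Neyman--Pearson lemma, an event of probability $\Phi(b)$ at $v=0$ has probability between $\Phi(b-r)$ and $\Phi(b+r)$ at $v=\pm r$. Since $F_0(b)\to\Phi(b)$, it follows that
\[
\limsup\big|(b-h_{\pm r})/\sigma_{\pm r}-b\big|\le r\qquad\text{for every }b\in\R .
\]
Comparing a general $b$ with $b=0$ gives $|b|\limsup|1/\sigma_{\pm r}-1|\le2r$. Hence $\sigma_{\pm r}\to1$, and so $\limsup F_{\pm r}(b)\le\Phi(b-\epsilon)$.

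The average of the likelihood ratios of $v=r$ and $v=-r$ to $v=0$ is $e^{-r^2/2}\cosh(rY)\ge e^{-r^2/2}$. Thus $F_r+F_{-r}\ge2e^{-r^2/2}F_0$. In the limit, $\Phi(b-\epsilon)\ge e^{-r^2/2}\Phi(b)$ for every $b$. This fails as $b\to-\infty$, which proves the claim.

\medskip
\textsc{Part 3.} (\textit{Necessity.}) Suppose $f$ satisfies G($\delta_0,s$), and let $k=\lfloor\log_2J\rfloor\ge L/2$. Start at $\nu=0$ with $2^k$ active indices. Split the active set into halves $D_1$ and $D_2$, and put $u=\one_{D_1}-\one_{D_2}$. By Lemma \ref{sub} and (\ref{stepG}), one of the points $\nu\pm ru$ has $f$-value at most $f(\nu)+r/2$. Move to that point, and keep active the half that was raised. After $k$ steps, $\max\nu=kr$ and $f(\nu)\le kr/2$. So $B(f)\ge rL/4$. If $\delta_n\to0$, this applies to $f_n$ for every fixed $r$ and all large $n$. \qed

\subsection{Proof of Theorem \ref{thU}(i)}
Suppose $B(f)\le b:=J^{1/4}/60$. Put $R=8b$ and $D=\lceil\sqrt J/5\rceil$, so that $D\ge4eR^2$.

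The procedure for $\Omega=I_J$ is square integrable at $\mu=0$, and $f(\mu)=\Ep_0[Te^{\mu'X-\|\mu\|^2/2}]$. So $f$ is infinitely differentiable. Let $P$ be its Taylor polynomial of degree $D$ at the origin.

Fix $u\in\{0,1\}^J$, and apply Lemma \ref{sub} with $\nu=0$ and $A=u$. Expanding the likelihood ratio in orthonormal Hermite polynomials gives
\[
f(vu)=\Ep_0[Te^{vY-v^2/2}]=\sum_{k\ge0}\frac{c_kv^k}{\sqrt{k!}},\qquad\sum_{k\ge1}c_k^2\le\mathrm{Var}_0T\le s^2 .
\]
The terms with $k\le D$ sum to $P(vu)$. For $k>D$ we have $R^{2k}/k!\le(eR^2/k)^k\le4^{-k}$. By the Cauchy--Schwarz inequality, $|f(Ru)-P(Ru)|\le s2^{-D}$. This is at most $b$ for large $J$, because $(\log2)/5>1/10$. Therefore
\[
|P(Ru)/R-\max u|\le2b/R=1/4\qquad\text{for all }u\in\{0,1\}^J .
\]

We finish by symmetrization and Markov's inequality, following \cite{NS}. Let the $u_j$ be independent Bernoulli$(\rho)$ variables, and put $\psi(\rho)=\Ep P(Ru)/R$. This is a polynomial in $\rho$ of degree at most $D$, and on $[0,1]$ it is within $1/4$ of $1-(1-\rho)^J$. Hence $\|\psi-1/2\|\le3/4$, and
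\[
\psi(1/J)-\psi(0)\ge1-e^{-1}-1/2>1/8 .
\]
Markov's inequality now gives $J/8<3D^2/2$. This is false for large $J$. \qed

\subsection{Proof of Theorem \ref{thU}(ii)}
Here $C$ denotes absolute constants that may change from line to line. For $z=x+iy\in\mathbb C^J$ we write $\eta=\|y\|_\infty$.

\medskip
\textsc{Part 1.} (\textit{A decreasing polynomial.}) Let $K=\lceil\sqrt J\rceil$ and $d=2K-1\le3\sqrt J$. For $p=\sin^2\omega$ with $\omega\in[0,\pi/2]$, define the Jackson kernel
\[
\kappa(p)=\Big(\frac{\sin K\omega}{K\sin\omega}\Big)^4 .
\]
It is a polynomial in $p$ of degree $d-1$. On $[0,1]$ it satisfies $0\le\kappa(p)\le\min\{1,(K^2p)^{-2}\}$, so $\int_0^1\kappa\le2/K^2$. For $p\le1/(2K^2)$ we have $K\omega\le\pi/2$, and hence $\kappa(p)\ge(2/\pi)^4>1/7$. Put
\[
Q(p)=\frac{\int_p^1\kappa}{\int_0^1\kappa},\qquad q(p)=Q(p)(1-p)^d .
\]
The polynomials $Q$ and $q$ have degrees $d$ and $2d$, and both decrease from $1$ to $0$ on $[0,1]$. The bounds on $\kappa$ give
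\begin{equation}\label{qprop}
q(1/(2J))\le27/28,\qquad\|q'\|\le14K^2+d\le CJ .
\end{equation}
The factor $(1-p)^d$ will cancel the growth of $Q$ just off the real axis.

\medskip
\textsc{Part 2.} (\textit{An entire step function.}) Let $h(\zeta)=\int\varphi(\zeta-v)\Lambda(v)\,dv$. This function is entire and satisfies $h(-\zeta)=1-h(\zeta)$. On $\R$ it is increasing, with $0<h(a)\le2e^a$. For real $a$ and $b$,
\[
h(a+ib)=\Ep\big[\Lambda(a+N)e^{ibN+b^2/2}\big].
\]
Hence $|h(a+ib)|\le e^{b^2/2}h(a)$. Since $\Lambda(a+N)\le e^{|N|}\Lambda(a)\le2e^{|N|}h(a)$, we also have $|h(a+ib)-h(a)|\le C|b|h(a)$ for $|b|\le1$. By symmetry, both bounds hold for $1-h$ as well.

Put $p(z)=J^{-1}\sum_jh(z_j)$, $p_0=p(x)$ and $\Delta=p(z)-p_0$. Averaging the preceding bounds gives
\begin{gather*}
|p(z)|\le e^{\eta^2/2}p_0,\qquad|1-p(z)|\le e^{\eta^2/2}(1-p_0),\\
|\Delta|\le C\eta\min(p_0,1-p_0)\quad\text{if }\eta\le1 .
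\end{gather*}
Define $\xi\ge0$ by $\cosh\xi=|p(z)|+|1-p(z)|$. For $\eta\le1$, we use $|p(z)|\le p_0+\mathrm{Re}\,\Delta+|\Delta|^2/(2p_0)$ and the analogous bound for $|1-p(z)|$ to get
\[
\frac{\xi^2}2\le\cosh\xi-1\le\frac{|\Delta|^2}{2p_0}+\frac{|\Delta|^2}{2(1-p_0)}\le C\eta^2p_0 .
\]
For $\eta\ge1$ we have $e^\xi\le2e^{\eta^2/2}$. In both cases,
\begin{equation}\label{xi}
\xi\le p_0+C\eta^2 .
\end{equation}

\textsc{Part 3.} (\textit{Growth of $q(p(z))$.}) Let $\varrho=55/56$. We claim that
\begin{align}
|q(p(z))|&\le e^{Cd\eta^2}&&\text{for all }z,\label{ga}\\
|1-q(p(z))|&\le CJp_0\,e^{Cd\eta^2}&&\text{if }p_0\le2/J,\label{gb}\\
|q(p(z))|&\le\varrho\,e^{Cd\eta^2}&&\text{if }p_0\ge1/(2J).\label{gc}
\end{align}

By (\ref{bern}) and (\ref{xi}), $|Q(p(z))|\le e^{dp_0+Cd\eta^2}$. Also $|1-p(z)|^d\le e^{-dp_0+d\eta^2/2}$. Multiplying these proves (\ref{ga}).

By (\ref{qprop}), the polynomial $(1-q(p))/p$ is bounded by $CJ$ on $[0,1]$. So (\ref{bern}) gives $|1-q(p(z))|\le CJ|p(z)|e^{2d\xi}$. If $p_0\le2/J$, then $dp_0\le C$, and (\ref{gb}) follows from (\ref{xi}).

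For (\ref{gc}) we may assume $\eta>0$. The function $g(\zeta)=q(p(x+\zeta y/\eta))$ has $0\le g(0)\le27/28$. By (\ref{ga}), it is bounded by an absolute constant on $|\zeta|\le d^{-1/2}$. By Schwarz's lemma, there is an absolute $c_0>0$ such that $|g(i\eta)|\le\varrho$ whenever $d\eta^2\le c_0$. When $d\eta^2>c_0$, (\ref{gc}) follows from (\ref{ga}) on enlarging $C$.

\medskip
\textsc{Part 4.} (\textit{An entire approximation of the maximum.}) Put $a_k=\log(Jk^3)$ and
\[
F(z)=\prod_{k\ge1}q\big(p(z/k-a_k\one)\big).
\]
Write $r=\max x$. For the $k$th factor, $\eta$ is replaced by $\eta/k$, and $p_0\le2e^{r/k}/(Jk^3)$. By (\ref{gb}) the product converges locally uniformly, so $F$ is entire.

If $r\le0$, then (\ref{gb}) applies to every factor. Telescoping, and using (\ref{ga}) and $\sum_kk^{-2}<\infty$, we get
\[
|1-F(z)|\le Ce^{Cd\eta^2}\sum_{k\ge1}k^{-3}e^{r/k}.
\]
The integral of the sum over $r\in(-\infty,0]$ is $\sum_kk^{-2}$.

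If $r\ge ka_k$, then the $k$th factor has $p_0\ge h(0)/J=1/(2J)$. So for $r>0$, (\ref{ga}) and (\ref{gc}) give
\[
|F(z)|\le e^{Cd\eta^2}\varrho^{\#\{k:\,ka_k\le r\}} .
\]
The integral of the last factor over $r>0$ is at most $\sum_{k\ge0}\varrho^k(k+1)a_{k+1}\le CL$.

Now define
\[
f_0(z)=\int_\R\big[1\{t>0\}-F(z-t\one)\big]\,dt .
\]
By the two bounds above, the integral converges locally uniformly, so $f_0$ is entire. Since $\int[1\{t>0\}-1\{t>r\}]\,dt=r$, the same bounds give
\begin{equation}\label{f0}
|f_0(x+iy)-\max x|\le C_1L\,e^{Cd\eta^2}
\end{equation}
for an absolute constant $C_1$. On $\R^J$, the function $F$ is nonincreasing in each coordinate, so $f_0$ is nondecreasing. A change of variable shows that $f_0(x+c\one)=f_0(x)+c$. Hence $f_0$ is $1$-Lipschitz for $\|\cdot\|_\infty$ on $\R^J$.

\medskip
\textsc{Part 5.} (\textit{Derivatives off the real space.}) Let $u\in\R^J$ with $\|u\|_\infty\le1$. Apply Cauchy's estimate to $\zeta\mapsto f_0(z+\zeta u)-\max x$ on the circle $|\zeta|=d^{-1/2}$. By (\ref{f0}),
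\[
|\partial_uf_0(z)|\le C\sqrt d\,L\,e^{Cd\eta^2}\le e^{CL+Cd\eta^2}.
\]
For $\eta>0$, the function $\zeta\mapsto\partial_uf_0(x+\zeta y/\eta)$ is therefore bounded on horizontal strips. On $\R$ its modulus is at most one. The three-lines theorem, on the strip of height $\eta_*=\max\{\eta,\sqrt{L/d}\}$, yields
\begin{equation}\label{three}
\log|\partial_uf_0(x+iy)|\le\frac\eta{\eta_*}(CL+Cd\eta_*^2)\le C\eta\sqrt{dL}+Cd\eta^2 .
\end{equation}

\textsc{Part 6.} (\textit{The surrogate and its estimator.}) For $\epsilon\in(0,1)$, put
\[
w=\sqrt d\,L/\epsilon,\qquad f(z)=wf_0(z/w)-C_1wL .
\]
By (\ref{f0}), $f$ is a surrogate with $B(f)\le2C_1wL\le C\epsilon^{-1}J^{1/4}L^2$. By (\ref{three}),
\begin{equation}\label{der}
|\partial_uf(x+iy)|\le\exp\{C\epsilon(1+\eta^2/L)\}.
\end{equation}

Let $\widetilde Z\sim\Nm(0,\Omega)$ be independent of $Z$, and define $T(x)=\Ep f(x+i\widetilde Z)$. For $0\le\beta\le1/4$, Jensen's inequality gives
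\[
\Ep e^{\beta\|\widetilde Z\|_\infty^2}\le\Big(\sum_j\Ep e^{\widetilde Z_j^2/4}\Big)^{4\beta}=(\sqrt2J)^{4\beta}\le e^{6\beta L}.
\]
Take $\epsilon$ below a small absolute constant. Then (\ref{f0}) shows that $f(x+i\widetilde Z)$ and $f(\mu+Z+i\widetilde Z)$ are integrable. The function $T$ is real, by the symmetry of $\widetilde Z$. By (\ref{der}), it is $e^{C\epsilon}$-Lipschitz for $\|\cdot\|_\infty$. Choose $\epsilon=\epsilon(s)$ so that also $e^{C\epsilon}\le s$. Then $\mathrm{Var}_\mu T(X)\le s^2$.

Finally, $e^{i\omega}(Z+i\widetilde Z)$ has the same law for all real $\omega$. By the mean value property of entire functions,
\[
\Ep_\mu T(X)=\Ep\,\frac1{2\pi}\int_0^{2\pi}f\big(\mu+e^{i\omega}(Z+i\widetilde Z)\big)\,d\omega=f(\mu).
\]
Since $f$ does not depend on $\Omega$, it satisfies U($s$). \qed

\subsection{Proof of Proposition \ref{prM}}
Part (i) follows from (\ref{lse}), from (\ref{up}) with $\lambda=2\ell$, and from the argument for (\ref{low}), which applies unchanged to $S_\lambda$.

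For (ii), let $J\ge3$. Choose $c_1>0$ such that $\Nm(0,1)$ and $\Nm(c_1,1)$ are at total variation distance less than $1-2\alpha$. Suppose $M_\lambda$ satisfies I($\ell$). The argument for (\ref{step}), with the single column $e_1$, shows that $M_\lambda((t+c_1)e_1)-M_\lambda(te_1)\le\ell$ for all $t$. We have
\[
M_\lambda(te_1)=t\Lambda(\lambda(t-t_0)),\qquad t_0=\lambda^{-1}\log(J-1).
\]
Take $t=t_0$, and use $\Lambda(x)-1/2\ge\min(x,1)/5$ for $x\ge0$. This gives
\[
\ell\ge\tfrac15\log(J-1)\min(c_1,1/\lambda)\ge\tfrac1{10}L\min(c_1,1/\lambda).
\]
If $c_1\le1/\lambda$, the claim follows. Otherwise $L/\lambda\le10\ell$. The quantity $\lambda(S_\lambda-M_\lambda)$ is the entropy of the weights in (\ref{ckm}), so it is at most $L$. Hence $B(M_\lambda)\le L/\lambda\le10\ell$. Theorem \ref{thI}(i) and (\ref{Hb}) then give $L\le22(\ell+C_\alpha)^2$, and the claim follows for large $J$. \qed

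\subsection{Proof of Proposition \ref{prO}}
The bound on $B(f_\Omega)$ follows from $0\le\Ep\max(\mu+\tau Z)-\max\mu\le\tau\sqrt{2L}$. The estimator is unbiased because the covariances of independent normal vectors add. It is $1$-Lipschitz for $\|\cdot\|_\infty$, which gives the variance and tail bounds.

Write $X=\mu+\Omega^{1/2}Y$ with $Y\sim\Nm(0,I_J)$. Let $\sum_k\Psi_k(Y)$ be the decomposition of $\max(\mu+\tau\Omega^{1/2}Y)$ into Hermite components of degree $k$. Its variance is at most $\tau^2$. By Mehler's formula,
\[
T(X)-f_\Omega(\mu)=\sum_{k\ge1}\tau^{-k}\Psi_k(Y).
\]
The first term is normal with variance at most one, and the remainder has $L^2$ norm at most $1/\tau$. The distribution function of the added noise is $\{2\pi(s^2-1)\}^{-1/2}$-Lipschitz, which gives the last claim. \qed

\end{document}
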